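\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Lp}{\mathbb L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\so}{\mathfrak o}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}

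\title{Width and Depth Limits Do Not Commute\\ When Attention Learns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear residual networks with branches scaled by $1/\sqrt{depth}$ (Depth-$\mu$P), the width and depth limits were recently shown to commute during training. We show that this fails once the branches contain softmax attention that learns. We consider attention-only networks of width $n$ and depth $L$ whose query--key matrices have learning rate $\kappa=O(\min\{n,L\})$. We prove that the output after any fixed number of gradient steps has a deterministic limit, determined by the limits of $\kappa/L$ and $\kappa/n$, with no restriction on the relative growth of $n$ and $L$. Convergence holds in probability for gradient descent and in every $\Lp_p$ with clipping. For generic inputs, the width and depth limits commute for all targets if and only if $\kappa=o(\min\{n,L\})$. This is exactly the case in which training the attention has no effect on the limit. With $\kappa\propto L$ the attention matrices move by order one, but each aspect ratio $L/n$ then has its own limit.
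\end{abstract}

\section{Introduction}

The hyperparameters of a large network are often tuned on a smaller one. The usual justification is that training has a limit which does not depend on the shape of the network. For residual networks of width $n$ and depth $L$ with branch multiplier $L^{-1/2}$, Hayou and Yang \cite{HY} proved this independence at initialization: the width and depth limits commute. Zhang and Hayou \cite{ZH} recently proved that it survives any fixed number of gradient steps when the branches are linear.

The networks that are scaled in practice contain attention. With the Depth-$\mu$P learning rates \cite{TP6,BNLHP}, mean-field calculations predict that attention freezes at large depth \cite{BCP}. Such freezing is one reason why the multiplier $L^{-1}$ has been advocated instead \cite{BCP,Dey}. Two questions follow. Can another learning rate make attention learn under the multiplier $L^{-1/2}$? If so, do the width and depth limits still commute?

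For attention-only networks, we answer yes to the first question and no to the second. Let $\kappa$ be the learning rate of the query--key matrices. We prove that training has a deterministic limit whenever $\kappa/L$ and $\kappa/n$ converge. The first ratio governs how far the attention matrices move. The second governs how strongly they fit the initial randomness of their own layers. Both affect the output, and the only way to make them independent of the shape is to send both to zero. Hence the limits commute only if training the attention makes no difference. The obstruction is invisible at initialization. Unlike the failure of $\Lp_2$ convergence found in \cite{ZH}, it concerns typical initializations and is not removed by clipping.

The proof treats the attention matrices and the weight updates as controls of a linear network. The hidden states are polynomials in these controls. An inequality for holomorphic functions then turns moment bounds at initialization into bounds that hold for all controls at once. This reduces the problem to finitely many queries of a Gaussian tensor of order three, which we analyze by conditioning.

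\paragraph{Related Work.}
Commutativity at initialization was developed in \cite{HY,Hayou}. For shaped networks and shaped Transformers the limit depends on $L/n$ already at initialization \cite{LNR,Noci}. Training under the multiplier $L^{-1/2}$ with one matrix per block is studied in \cite{TP6,BNLHP,YWG,ZH}. With ODE-type scaling, joint limits during training are proved for ResNets in \cite{Chizat,CCM}, and Transformer limits are studied in \cite{GR,BHFP}. The frozen limit predicted by Bordelon, Chaudhry and Pehlevan \cite{BCP} corresponds to the corner $\kappa=o(\min\{n,L\})$ of our result.

The closest antecedent of our mechanism concerns two-layer blocks, where the ratio of the residual width to the total number of hidden units enters the phase diagram \cite{Chizat}. Experiments in \cite{CCM} indicate a different limit when that ratio stays positive. Zhou and Bordelon \cite{ZB} derive this limit by mean-field arguments, including for heads of fixed dimension, and observe that forcing a diffusive initialization on conventional shapes amplifies the feedback from learning. In our model each branch is a full $n\times n$ matrix, and every shape has the same limit at initialization. To our knowledge, neither a joint width--depth limit for trained softmax attention under the multiplier $L^{-1/2}$, nor a criterion for its commutativity, has been proved before.

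We use the moment method of \cite[Appendix B]{ZH}, with moments of order proportional to $n$, and a weighted form of the classical pointwise bound in Fock space \cite{Zhu}. Gaussian conditioning is due to \cite{Bolthausen,BM}. It underlies Tensor Programs \cite{TP3} and was applied to tensors in \cite{EMS}.

\section{Setup and Notation}

\subsection{Model and parameterization}

For matrices with $n$ rows, write $[X,X']:=n^{-1}X^\top X'$, $\langle X,X'\rangle_n:=\tr[X,X']$ and $\|X\|_n^2:=\langle X,X\rangle_n$. The Frobenius norm is denoted by $|\cdot|$ for $m\times m$ matrices and by $\|\cdot\|_F$ for $n\times n$ matrices. For a fixed input $x\in\R^{d\times m}$ with $m$ tokens, the network is
\begin{equation}\label{eq:model}
\begin{aligned}
X_0&=W_0x,\\
S_\ell&=[\nu(X_{\ell-1}),\,A_\ell\,\nu(X_{\ell-1})]\in\R^{m\times m},\\
X_\ell&=X_{\ell-1}+L^{-1/2}\,W_\ell\,X_{\ell-1}\,\sigma(S_\ell),\qquad \ell=1,\dots,L,\\
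f_{n,L}&=[X_L,\xi]\in\R^m .
\end{aligned}
\end{equation}
The map $\nu$ is RMS normalization: it sends each column $b$ to $b/(\varsigma+\|b\|_n^2)^{1/2}$, with $\varsigma>0$ fixed. The matrices $A_\ell,W_\ell\in\R^{n\times n}$ are the merged query--key and output--value weights. The map $\sigma:\R^{m\times m}\to\R^{m\times m}$ is $C^2$ with bounded first and second derivatives, and we set $P:=\sigma(0)$. The main example is the columnwise softmax. Causal masks are allowed, and a block-diagonal mask represents a finite set of sequences.

The entries of $W_0$, $W_\ell$ and $\xi$ are independent centered Gaussians with variances $d^{-1}$, $n^{-1}$ and $1$, and $A_\ell=0$ at initialization. The factor $1/n$ in the logits and the zero initialization of queries follow $\mu$P \cite{TP5}. For $m=1$ the softmax equals one, and \eqref{eq:model} is the network of \cite{ZH}.

\subsection{Width--Depth Commutativity}

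A superscript $(k)$ denotes the value after $k$ training steps. We use the weaker of the two notions of commutativity in \cite{ZH}, so a failure of it is a failure of both.

\begin{definition}[Commutativity]
The width and depth limits commute if, for every $k$, the output $f^{(k)}_{n,L}$ converges in probability to a deterministic vector as $\min\{n,L\}\to\infty$.
\end{definition}

We measure how far the attention matrices have moved by
\[
\Delta^{(k)}_{n,L}:=\frac1L\sum_{\ell=1}^L\bigl|\sigma(S^{(k)}_\ell)-P\bigr|^2 .
\]

\subsection{Training dynamics}

The loss $\cL$ is a $C^1$ function of $f_{n,L}$, and $W_0,\xi$ are not trained. The updates are
\begin{equation}\label{eq:gd}
W_\ell^{(k+1)}=W_\ell^{(k)}-\eta\,\gamma^{(k)}\nabla_{W_\ell}\cL,
\qquad
A_\ell^{(k+1)}=A_\ell^{(k)}-\kappa\,\gamma^{(k)}\nabla_{A_\ell}\cL,
\end{equation}
where
\[
\gamma^{(k)}:=\min\bigl\{1,\tau/\sqrt{J^{(k)}}\bigr\},\qquad
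J^{(k)}:=\sum_{\ell=1}^L\bigl(\|\nabla_{W_\ell}\cL\|_F^2+\kappa\|\nabla_{A_\ell}\cL\|_F^2\bigr).
\]
We fix $\eta\ge0$ and $\tau\in(0,\infty]$, and $\tau=\infty$ is ordinary gradient descent (GD). The attention learning rate $\kappa\ge0$ may depend on $n$ and $L$. Depth-$\mu$P takes it constant.

\begin{definition}[Type of a path]
A sequence of triples $(n,L,\kappa)$ is a path of type $(\beta,\lambda)\in[0,\infty)^2$ if
\[
\min\{n,L\}\to\infty,\qquad \kappa/L\to\beta,\qquad \kappa/n\to\lambda .
\]
\end{definition}

The existence of limits needs no further hypothesis. To tell them apart we use the following setting.

\begin{assumption}[Softmax regression]\label{ass}
The map $\sigma$ is the unmasked columnwise softmax. The loss is $\frac12(F_{n,L}-y)^2$, where $F_{n,L}$ is the last coordinate of $f_{n,L}$ and $y\in\R$. The matrix $Q_0:=x^\top x/d$ is invertible, and $Q_0\one$ is not a multiple of $\one=(1,\dots,1)^\top$.
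\end{assumption}

The conditions on $Q_0$ hold for almost every $x$ when $2\le m\le d$.

\section{Width and Depth Limits at \texorpdfstring{$k=1$}{k=1}}\label{sec:one}

The aspect ratio appears after a single step. Under Assumption~\ref{ass}, $P=\one\one^\top/m$. Let $\Pi:=I-P$, let $\bar q:=\one^\top Q_0\one/m^2$, and let $e_m$ be the last basis vector of $\R^m$. For $t\in[0,1]$, define
\[
Q(t):=Q_0+(\ee^t-1)\bar q\,\one\one^\top,\qquad
R(t):=e_me_m^\top+(\ee^{1-t}-1)m^{-2}\one\one^\top,
\]
and $\widehat Q_{ij}:=Q_{ij}/\sqrt{(\varsigma+Q_{ii})(\varsigma+Q_{jj})}$. Set
\[
\Theta_W:=\ee\bar q,\qquad
\Theta_A:=\frac1{m^2}\int_0^1\tr\bigl(\widehat Q(t)\Pi Q_0\Pi\bigr)\tr\bigl(\widehat Q(t)R(t)\bigr)\dd t .
\]
Both constants are positive, because $Q_0$ and $\widehat Q(t)$ are positive definite and $m\ge2$.

\begin{proposition}[Output after one step]\label{prop:one}
Under Assumption~\ref{ass}, along every path of type $(\beta,\lambda)$, $F^{(1)}_{n,L}$ converges in probability to a constant $F_\infty^{(1)}(\beta,\lambda)$. As $y\to0$,
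\[
F_\infty^{(1)}(\beta,\lambda)=(\eta\Theta_W+\lambda\Theta_A)\,y+o(y).
\]
\end{proposition}

The proof is in Appendices~\ref{app:training} and~\ref{app:expansion}. The term $\eta\Theta_Wy$ is the one-step limit of the linear network \cite[Proposition 3.1]{ZH}. To see the effect of the second term, take $\kappa=\eta L$ and let $L/n\to\rho$. The limiting loss after one step is
\[
\tfrac12y^2\bigl(1-\eta(\Theta_W+\rho\,\Theta_A)\bigr)^2+o(y^2).
\]
For $\eta>0$, distinct values of $\rho$ give distinct limiting outputs. The leading term of the loss is minimized at $\eta=1/(\Theta_W+\rho\,\Theta_A)$, so this learning rate does not transfer between aspect ratios.

\section{Width--Depth Limits during Training}

Our first main result gives the limit along every path that has a type.

\begin{theorem}[Joint limits during training]\label{thm:limit}
For every $k\ge0$ there are deterministic continuous functions $f^{(k)}_\infty$ and $\Delta^{(k)}_\infty$ on $[0,\infty)^2$ such that, along every path of type $(\beta,\lambda)$,
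\[
f^{(k)}_{n,L}\xrightarrow{\ \mathbb P\ }f^{(k)}_\infty(\beta,\lambda),
\qquad
\Delta^{(k)}_{n,L}\xrightarrow{\ \mathbb P\ }\Delta^{(k)}_\infty(\beta,\lambda).
\]
If $\tau<\infty$, both limits hold in $\Lp_p$ for every $p<\infty$. Moreover, $\Delta^{(k)}_\infty(0,\lambda)=0$.
\end{theorem}

In particular, $f_\infty^{(k)}(0,0)$ is the limit obtained with $\kappa=0$, when the attention is not trained. Proposition~\ref{prop:one} shows that $\lambda$ changes the output. The next result shows that $\beta$ does too, and that the attention matrices move when $\beta>0$.

\begin{proposition}[Attention learns at rate $\kappa\propto L$]\label{prop:two}
Suppose that Assumption~\ref{ass} holds, $\eta\Theta_W\notin\{0,1,2\}$ and $\beta>0$. There is $\Upsilon(\beta)>0$ such that, as $y\to0$,
\[
F^{(2)}_\infty(\beta,0)-F^{(2)}_\infty(0,0)
=\eta^2(1-\eta\Theta_W)(2-\eta\Theta_W)\,\Upsilon(\beta)\,y^3+o(y^3).
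\]
For every $\lambda\ge0$ and all sufficiently small $y\ne0$, we have $\Delta^{(1)}_\infty(\beta,\lambda)+\Delta^{(2)}_\infty(\beta,\lambda)>0$.
\end{proposition}

Under these hypotheses and for small nonzero targets, there are four regimes.
\begin{center}
\begin{tabular}{llcc}
\toprule
Type & Shape & Attention matrices move & Limit differs from $\kappa=0$\\
\midrule
$\beta=\lambda=0$ & any & no & no\\
$\beta>0=\lambda$ & $L\ll n$ & yes & yes\\
$\beta,\lambda>0$ & $L/n\to\lambda/\beta$ & yes & yes\\
$\beta=0<\lambda$ & $L\gg n$ & no & yes\\
\bottomrule
\end{tabular}
\end{center}
Our second main result says that only the first regime is compatible with commutativity, even if $\kappa$ is allowed to depend on the shape.

\begin{theorem}[Commutativity excludes attention learning]\label{thm:nogo}
Suppose that Assumption~\ref{ass} holds and $\eta\Theta_W\notin\{0,1,2\}$. Let $\kappa=\kappa(n,L)\ge0$ be any schedule. Below, $O$ and $o$ refer to $\min\{n,L\}\to\infty$.
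\begin{enumerate}[label=(\alph*)]
\item If $\kappa=O(\min\{n,L\})$, the width and depth limits commute for every target $y$ if and only if $\kappa=o(\min\{n,L\})$. The common limit is then that of the network with untrained attention.
\item Otherwise, the limits do not commute uniformly over the learning rates $s\kappa$, $s\in[0,1]$. That is, for some $y$ and some $k\le2$, the output $F^{(k)}_{n,L}$, viewed as a function of $s$, has no deterministic limit in probability in the supremum norm.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
For $m=1$, Theorem~\ref{thm:limit} recovers both commutativity results of \cite{ZH}, without their rates. We do not prove rates here. Our model has one head per layer, merged weight matrices and no MLP blocks. Theorem~\ref{thm:limit} holds for all targets, but we separate the limits only for small ones.
\end{remark}

\subsection{Understanding why the aspect ratio enters}

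The following informal calculation explains the two parameters. Let $B_\ell:=n\,\partial\cL/\partial X_\ell$. The gradient of the loss with respect to the attention matrix of layer $\ell$ is $L^{-1/2}[W_\ell X_{\ell-1},B_\ell]$. It has a coherent part of size $1/L$, created by training, and a Gaussian part of size $(nL)^{-1/2}$, due to the initial $W_\ell$.

The coherent part moves the logits by $\kappa/L$. The Gaussian part does not average out over layers, because the change of the loss is quadratic in the gradient. It contributes $\kappa\cdot L\cdot(nL)^{-1}=\kappa/n$. Taking the width limit first at a fixed $\kappa$ discards this contribution.

This also explains why a different proof is needed. In \cite{ZH}, training adds a drift of size $1/L$ per layer to a fixed Brownian flow, and a Volterra series controls the result. Here training changes the coefficient of the noise $L^{-1/2}W_\ell$ itself. The change depends on $W_\ell$ and on all later layers, so the sum over layers is not a martingale, and bounding it term by term loses a factor $\sqrt L$.

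\subsection{Proof Overview}\label{sec:overview}

From now on, $W_\ell$ denotes the initial weight. A \emph{field} is a sequence $Z=(Z_\ell)_{\ell\le L}$. We measure each $Z_\ell$ by $|\cdot|$, $\|\cdot\|_n$ or $\|\cdot\|_F$, according to whether it has zero, one or two indices of size $n$. We write $\|Z\|_{L^q_t}:=(L^{-1}\sum_\ell\|Z_\ell\|^q)^{1/q}$. For fields, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, adjoints and gradients refer to $L^2_t$.

Set $\epsilon:=\sqrt{\kappa/L}$ and write the trained weights as $\epsilon a_\ell$ and $W_\ell+L^{-1/2}v_\ell$. In the variables $\theta=(a,v)$, the recursion \eqref{eq:gd} becomes
\begin{equation}\label{eq:gd2}
a^{(k+1)}=a^{(k)}-\gamma^{(k)}\nabla_a\cL,\qquad
v^{(k+1)}=v^{(k)}-\eta\gamma^{(k)}\nabla_v\cL,\qquad
J^{(k)}=\|\nabla_\theta\cL\|^2,
\end{equation}
with $\theta^{(0)}=0$.

\medskip\noindent\textbf{Depth reduction.}
For $N\le L$, put $\ell_j:=\lfloor jL/N\rfloor$ and $I_j:=\{\ell_{j-1}+1,\dots,\ell_j\}$, and let $\pi(\ell):=\ell_{j-1}$ for $\ell\in I_j$. A \emph{control} $z=(u,v)$ is a pair of fields of $m\times m$ and $n\times n$ matrices. It defines the linear network
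\begin{equation}\label{eq:controlled}
Y^N_0=X_0,\qquad
Y^N_\ell=Y^N_{\ell-1}+\bigl(L^{-1/2}W_\ell+L^{-1}v_\ell\bigr)\,Y^N_{\pi(\ell)}\,(P+\epsilon u_\ell).
\end{equation}
The layers in each $I_j$ act in parallel. Let $\mathbf Y^N(z):=\bigl((Y^N_{\pi(\ell)})_{\ell\le L},\,Y^N_L\bigr)$, with norm $\|(Z,Z')\|_*:=\|Z\|+\|Z'\|_n$. We drop the superscript when $N=L$, in which case $\pi(\ell)=\ell-1$. Finally, let $\chi_N(u):=\bigl(\sum_{j\le N}\|u\,1_{I_j}\|^4\bigr)^{1/2}$.

\begin{proposition}[Depth reduction for all controls]\label{prop:depth}
Suppose $\kappa\le K_0\min\{n,L\}$. There is $C<\infty$, independent of $n,L,N$, such that for each $N\le L$, with probability at least $1-2^{1-n}$, every complex control $z$ satisfies
\begin{align}
\max_\ell\|Y_\ell(z)\|_n&\le C\ee^{C\|z\|^2},\label{eq:bound}\\
\|\mathbf Y(z)-\mathbf Y^N(z)\|_*&\le C\ee^{C\|z\|^2}\bigl(N^{-1/2}+\chi_N(u)\bigr).\label{eq:euler}
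\end{align}
For all $p,K<\infty$, the variable $\sup_{\|z\|\le K}\max_\ell\|Y_\ell(z)\|_n$ is bounded in $\Lp_p$, uniformly in $n$ and $L$.
\end{proposition}

The proof is in Appendix~\ref{app:depth}. Since the bounds hold for all controls on a single event, they apply to controls that depend on the weights in any way.

\medskip\noindent\textbf{Joint limit.}
For fixed $N$, the forward and backward passes of \eqref{eq:controlled} query the tensor $(W_\ell)_{\ell\le L}$ finitely many times. Each query produces a combination of earlier vectors and a fresh Gaussian vector. The latter has limiting variance $\beta$ when it is indexed by width, and $\lambda$ when it is indexed by depth. In Appendix~\ref{app:tensor} we call a field \emph{regular} if it can be approximated using finitely many queries, and show that inner products of regular fields converge. Appendix~\ref{app:training} shows that a step of \eqref{eq:gd2} preserves regularity, which proves Theorem~\ref{thm:limit}. Appendix~\ref{app:expansion} proves the two expansions.

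\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
(a) If $\kappa=o(\min\{n,L\})$, every path has type $(0,0)$ and Theorem~\ref{thm:limit} applies. Conversely, suppose that the limits commute for every $y$. Every sequence with $\min\{n,L\}\to\infty$ has a subsequence that has a type, and all types obtained in this way give the same $F_\infty^{(k)}$. The sequence $n=L^2$ gives a type with $\lambda=0$. By Proposition~\ref{prop:one}, all types obtained have $\lambda=0$. The sequence $n=L$ therefore has type $(0,0)$. Proposition~\ref{prop:two} now excludes $\beta>0$, so $\kappa=o(\min\{n,L\})$.

(b) Suppose that uniform limits $\phi_{k,y}(s)$ exist for all $y$ and $k\le2$. They are continuous, because the outputs are continuous in $s$. Take a sequence along which $s:=\min\{n,L\}/\kappa\to0$. Along a subsequence, $(n,L,s\kappa)$ has a type with $\max\{\beta,\lambda\}=1$. Then $F_\infty^{(k)}(\beta,\lambda)=\phi_{k,y}(0)=F_\infty^{(k)}(0,0)$ for all $y$ and $k\le2$. This contradicts Proposition~\ref{prop:one} if $\lambda>0$, and Proposition~\ref{prop:two} if $\lambda=0$.
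\end{proof}

\section{Conclusion}

Attention can learn at infinite depth under the multiplier $L^{-1/2}$, but the trained network then depends on its aspect ratio. For attention learning rates of order at most $\min\{n,L\}$, the limit is determined by $\kappa/L$ and $\kappa/n$, and it is independent of the shape only when both vanish. Scaling $n$, $L$ and $\kappa$ by a common factor preserves the limit. Rates of convergence, MLP blocks and adaptive optimizers remain open.

\appendix

\section{Depth Reduction}\label{app:depth}

Throughout the appendices, $\kappa\le K_0\min\{n,L\}$. Constants $C$ may change from line to line and never depend on $n$, $L$ or $N$. We write ``whp'' for ``with probability tending to one''.

\subsection{Two inequalities}

\begin{lemma}[Weighted Fock inequality]\label{lem:fock}
Let $\Phi$ be a polynomial map from $\mathbb C^D$ to a finite-dimensional complex normed space. Let $\zeta$ have density $\pi^{-D}\ee^{-|\zeta|^2}$, and let $\omega>0$ be continuous with $|\log\omega|$ of polynomial growth. For all $r>0$ and $z\in\mathbb C^D$,
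\[
\|\Phi(z)\|\le\exp\Bigl(\frac{|z|^2}{r}+\E\log\omega(z+\zeta)\Bigr)
\Bigl(\E\,\frac{\|\Phi(\zeta)\|^r}{\omega(\zeta)^r}\Bigr)^{1/r}.
\]
\end{lemma}

\begin{proof}
Assume $\Phi(z)\neq0$. The function $t\mapsto\log\|\Phi(z+t\zeta)\|$ is subharmonic on $\mathbb C$, and $t\zeta$ has the law of $\zeta$ when $|t|=1$. Averaging over the unit circle gives $\log\|\Phi(z)\|\le\E\log\|\Phi(z+\zeta)\|$. For $h:=r\log(\|\Phi\|/\omega)$, a translation and Jensen's inequality give
\[
\E\,\ee^{h(\zeta)}=\E\,\ee^{h(z+\zeta)-|z+\zeta|^2+|\zeta|^2}\ge\exp\bigl(\E h(z+\zeta)-|z|^2\bigr).
\]
The two inequalities together prove the claim.
\end{proof}

The second inequality is \cite[Lemma B.1]{ZH}, applied to step integrands.

\begin{lemma}\label{lem:mart}
Let $G_\ell$ be an $\mathcal F_\ell$-measurable $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, independent of $\mathcal F_{\ell-1}$. Let $\psi_\ell\in\R^n$ be $\mathcal F_{\ell-1}$-measurable. For $r\ge2$,
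\[
\Bigl\|\max_j\bigl\|\textstyle\sum_{\ell\le j}G_\ell\psi_\ell\bigr\|_n\Bigr\|_{\Lp_r}^2
\le4\Bigl(1+\dfrac rn\Bigr)\displaystyle\sum_\ell\bigl\|\|\psi_\ell\|_n\bigr\|_{\Lp_r}^2 .
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:depth}}

Fix $p\ge2$ and set $r:=pn$. Constants in this proof may depend on $p$. We apply Lemma~\ref{lem:fock} in the coordinates $\tilde z:=\sqrt{n/L}\,z$, whose squared Euclidean norm is $n\|z\|^2$. At the Gaussian point $\tilde z=\zeta=(\zeta^u,\zeta^v)$, the recursion \eqref{eq:controlled} reads
\[
Y^N_\ell=Y^N_{\ell-1}+L^{-1/2}\widehat W_\ell Y^N_{\pi(\ell)}\Gamma_\ell,\qquad
\widehat W_\ell:=W_\ell+n^{-1/2}\zeta^v_\ell,\qquad
\Gamma_\ell:=P+\sqrt{\kappa/n}\,\zeta^u_\ell .
\]
The layers of this network are independent.

\paragraph{Moments at the Gaussian point.}
Condition on $\zeta^u$, so that the $\Gamma_\ell$ are fixed. Put $w_\ell:=|\Gamma_\ell|^2/L$, $w(I):=\sum_{\ell\in I}w_\ell$ and $w:=\sum_\ell w_\ell$. Lemma~\ref{lem:mart} applies to $\widehat W_\ell$ after separating columns and real and imaginary parts. Its constant is bounded because $r/n=p$.

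Let $\alpha_j:=\|\max_{\ell\le j}\|Y_\ell\|_n\|_{\Lp_r}^2$. Gaussian moments give $\alpha_0\le C(1+r/n)\le C$. Lemma~\ref{lem:mart} gives $\alpha_j\le C+C\sum_{\ell\le j}w_\ell\alpha_{\ell-1}$, so by Gronwall's inequality
\begin{equation}\label{eq:m0}
\alpha_L\le C\ee^{Cw}.
\end{equation}
Applying Lemma~\ref{lem:mart} within $I_j$ gives
\begin{equation}\label{eq:cell}
\bigl\|\|Y_{\ell-1}-Y_{\pi(\ell)}\|_n\bigr\|_{\Lp_r}^2\le C\ee^{Cw}w(I_j),\qquad \ell\in I_j .
\end{equation}
The increments of $Y-Y^N$ are
$L^{-1/2}\widehat W_\ell\bigl((Y_{\ell-1}-Y_{\pi(\ell)})+(Y_{\pi(\ell)}-Y^N_{\pi(\ell)})\bigr)\Gamma_\ell$.
Hence $\alpha'_i:=\|\max_{\ell\le i}\|Y_\ell-Y^N_\ell\|_n\|^2_{\Lp_r}$ satisfies
\[
\alpha'_i\le C\ee^{Cw}\sum_jw(I_j)^2+C\sum_{\ell\le i}w_\ell\alpha'_{\ell-1},
\]
and therefore $\alpha'_L\le C\ee^{Cw}\sum_jw(I_j)^2$. Since $|I_j|\le2L/N$, the average of the right side of \eqref{eq:cell} over $\ell$ is at most $C\ee^{Cw}/N$. By Minkowski's inequality,
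\begin{equation}\label{eq:m1}
\bigl\|\|\mathbf Y-\mathbf Y^N\|_*\bigr\|_{\Lp_r}^2\le C\ee^{Cw}\Bigl(\frac1N+\sum_jw(I_j)^2\Bigr).
\end{equation}

\paragraph{Transfer to all controls.}
Let $\omega_0^2$ and $\omega_1^2$ be the right sides of \eqref{eq:m0} and \eqref{eq:m1}, viewed as functions of $\zeta$. Let $\Phi_0:=(Y_\ell)_{\ell}$ with the maximum norm, and $\Phi_1:=\mathbf Y-\mathbf Y^N$ with the norm $\|\cdot\|_*$. The variables
\[
\mathcal M_i:=\bigl(\E_\zeta\,\|\Phi_i(\zeta)\|^r/\omega_i(\zeta)^r\bigr)^{1/r},\qquad i=0,1,
\]
depend only on the initialization. By Fubini's theorem, $\E\mathcal M_i^r\le1$.

At the point $\tilde z+\zeta$ we have $\Gamma_\ell=P+\epsilon u_\ell+\sqrt{\kappa/n}\,\zeta_\ell^u$. Thus $\|w(I)\|_{\Lp_2}\le C(|I|/L+\|u1_I\|^2)$ for every $I$. Using Jensen's inequality for the logarithm,
\[
\ee^{\E\log\omega_0(\tilde z+\zeta)}\le C\ee^{C\|u\|^2},\qquad
\ee^{\E\log\omega_1(\tilde z+\zeta)}\le C\ee^{C\|u\|^2}\bigl(N^{-1/2}+\chi_N(u)\bigr).
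\]
Since $|\tilde z|^2/r=\|z\|^2/p$, Lemma~\ref{lem:fock} gives \eqref{eq:bound} and \eqref{eq:euler} for all $z$, with additional factors $\mathcal M_0$ and $\mathcal M_1$. The bound $\|\mathcal M_0\|_{\Lp_p}\le1$ proves the moment statement. Markov's inequality gives $\mathbb P(\mathcal M_i>2)\le2^{-n}$, which proves the rest with $p=2$. \qed

\begin{corollary}[Derivatives]\label{cor:cauchy}
For every $K$ there is $C_K$ such that, for each fixed $N$, the following hold whp for all real controls with $\|z\|\le K$.
\begin{enumerate}[label=(\roman*)]
\item The maps $Y_\ell$ and their derivatives at $z$ of order at most three have norm at most $C_K$, for all $\ell$.
\item If also $\max_\ell|u_\ell|\le K$, then $\mathbf Y-\mathbf Y^N$ and its first derivative at $z$ have norm at most $C_KN^{-1/4}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:bound} and Cauchy's estimates on the complex ball of radius $K+1$. In (ii), $\chi_N(u)\le2K^2N^{-1/2}$, and $\chi_N(u+u')\le2\chi_N(u)+2\|u'\|^2$ for every $u'$. So the right side of \eqref{eq:euler} is at most $C_KN^{-1/2}$ on the complex ball of radius $N^{-1/4}$ around $z$. Apply Cauchy's estimate on that ball.
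\end{proof}

\section{Joint Limit of the Controlled Network}\label{app:tensor}

Fix a path of type $(\beta,\lambda)$. All random objects below are sequences indexed by the path. A scalar is \emph{convergent} if it converges in probability to a constant, and $\oP$ denotes an object whose norm tends to zero in probability.

\subsection{Gaussian conditioning}

A \emph{width vector} is an element of $(\R^n,\langle\cdot,\cdot\rangle_n)$, and a \emph{depth vector} is a scalar field. A \emph{cell} is one of the sets $I_j$ for a fixed $N$ that is a power of two. These partitions are nested. For a cell $I$, a depth vector $u$ and width vectors $b,b'$, define
\[
M_I:=L^{-1/2}\sum_{\ell\in I}W_\ell,\qquad
\cT(u,b,b'):=\epsilon L^{-1/2}\sum_{\ell=1}^Lu_\ell\langle b,W_\ell b'\rangle_n .
\]
Fixing two arguments of $\cT$ gives a linear form, and we call its representing vector a \emph{contraction}. For example,
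\[
\cT(u,\cdot,b')=\epsilon L^{-1/2}\sum_\ell u_\ell W_\ell b',\qquad
\cT(\cdot,b,b')_\ell=\epsilon\sqrt L\,\langle b,W_\ell b'\rangle_n .
\]
For deterministic unit arguments, a contraction has independent centered Gaussian entries. Their variance is $\kappa/L$ for a width vector and $\kappa/n$ for a depth vector.

The scalar $\cT(u,b,b')$ has variance $\epsilon^2/n$ for unit arguments. A union bound over $\frac16$-nets of the three spheres, containing at most $13^{L+2n}$ triples, shows that the norm of $\cT$ is at most $C\epsilon\sqrt{(L+2n)/n}\le C$ whp. Likewise $\|M_I\|_{\rm op}\le C$ whp.

A \emph{program} starts from the columns of $X_0$, the vector $\xi$ and finitely many indicators of cells. It applies a fixed finite list of the following operations to vectors already constructed:
\begin{enumerate}[label=(\roman*),nosep]
\item a linear combination with constant coefficients;
\item a fixed Lipschitz map $\R^j\to\R$, applied coordinatewise to $j$ depth vectors;
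\item multiplication by $M_I$ or $M_I^\top$;
\item a contraction of $\cT$.
\end{enumerate}
Whp, each operation is Lipschitz on bounded sets with a constant independent of $n$ and $L$.

Call a finite family of vectors \emph{convergent} if the Gram matrix of its width vectors, and the joint empirical law of the coordinates of its depth vectors, converge in probability to deterministic limits. For the empirical law we use the quadratic Wasserstein distance. All inner products within such a family are convergent.

\begin{lemma}\label{lem:program}
The vectors of a program form a convergent family.
\end{lemma}

\begin{proof}
A convergent family stays convergent if we adjoin a linear combination with convergent coefficients, an image under (ii), or an $\oP$ perturbation of a member. By the law of large numbers, we may also adjoin an independent vector with i.i.d.\ centered Gaussian entries of converging variance.

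\emph{Separating the cell averages.}
Let $I_1,\dots,I_N$ be the finest partition used, include its indicators among the initial vectors, and put $M_j:=M_{I_j}$. Let $\Av$ average the depth index over each $I_j$. With $W'$ an independent copy of $W=(W_\ell)_{\ell\ge1}$, set $\widetilde W:=(I-\Av)W+\Av W'$. Then $\widetilde W$ has the law of $W$, and $\widetilde W,M_1,\dots,M_N$ are independent. If $\widetilde\cT$ is built from $\widetilde W$, then
\[
\cT(u,b,b')=\widetilde\cT(u-\Av u,b,b')+\epsilon\sum_{j\le N}\frac L{|I_j|}\langle u,1_{I_j}\rangle\langle b,M_jb'\rangle_n .
\]
Allowing convergent coefficients in (i), it therefore suffices to treat contractions of $\widetilde\cT$ and products with $M_j$ and $M_j^\top$.

\emph{The induction.}
We maintain a finite orthonormal system $\mathcal B_i$, with span $V_i$, for each of the three arguments of $\widetilde\cT$. We reveal the projection of $\widetilde W$ onto
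\[
\mathcal R:=(V_1\otimes V_2\otimes\R^n)+(V_1\otimes\R^n\otimes V_3)+(\R^L\otimes V_2\otimes V_3).
\]
For each $M_j$ we maintain two systems, and reveal the products of $M_j$ with one and of $M_j^\top$ with the other. All systems start empty. Let $\mathcal F$ be generated by $X_0$, $\xi$ and everything revealed. The induction hypothesis has three parts.
\begin{enumerate}[label=(\alph*),nosep]
\item There is an $\mathcal F$-measurable convergent family $\mathcal C$ containing the systems, all contractions of $\widetilde\cT$ with their members, and the revealed products.
\item Every program vector constructed so far is within $\oP$ of a member of $\mathcal C$.
\item Given $\mathcal F$, the unrevealed components of $\widetilde W,M_1,\dots,M_N$ have the law of the same components of independent copies.
\end{enumerate}
Operations (i) and (ii) clearly preserve the hypothesis.

For a contraction, first replace its two arguments by members of $\mathcal C$, at a cost of $\oP$. We treat them in turn. The distance from an argument to the corresponding $V_i$ is convergent. If its limit is zero, replace the argument by its projection, again at a cost of $\oP$. Otherwise, add its normalized residual $e$ to $\mathcal B_i$ and to $\mathcal C$. On the negligible event that the residual vanishes, use any measurable unit vector orthogonal to $V_i$.

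Suppose that $i=1$, since the other cases are symmetric. For $b\in\mathcal B_2$,
\[
\widetilde\cT(e,b,\cdot)=\sum_{b'\in\mathcal B_3}\bigl\langle e,\widetilde\cT(\cdot,b,b')\bigr\rangle\,b'
+\operatorname{proj}_{V_3^\perp}\widetilde\cT(e,b,\cdot).
\]
The coefficients in the sum are inner products within $\mathcal C$, so they are convergent. The last term encodes the component of $\widetilde W$ in $e\otimes b\otimes V_3^\perp$. The analogous formula for $\widetilde\cT(e,\cdot,b')$ involves $e\otimes V_2^\perp\otimes b'$. These subspaces are orthogonal to each other and to $\mathcal R$, and together with $\mathcal R$ they span the enlarged revealed space.

By (c), the last terms are conditionally distributed as projections of independent Gaussian vectors, whose entries have variance $\kappa/L$ (width) or $\kappa/n$ (depth). Each projection removes boundedly many dimensions, so it changes the vector by $\oP$. Hence $\mathcal C$ stays convergent when the new contractions are adjoined. Part (c) persists because the newly revealed subspaces are $\mathcal F$-measurable.

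Both arguments now lie in the spans of their systems. The requested contraction is thus a combination of members of $\mathcal C$ with convergent coefficients, and we adjoin it.

For $M_j$ the argument is the same. If $e$ is added to its right system, and $\mathcal B$ is its left system, then
\[
M_je=\sum_{b\in\mathcal B}\langle M_j^\top b,e\rangle_n\,b+\operatorname{proj}_{\mathcal B^\perp}M_je ,
\]
and the fresh Gaussian vector has variance $|I_j|/L\to1/N$. The case of $M_j^\top$ is symmetric. This closes the induction.
\end{proof}

\subsection{Regular fields}

We say that $Z$ is \emph{approximated} by a class if, for every $\delta>0$, some member $Z'$ of the class is within distance $\delta$ of $Z$ whp. A width or depth vector is \emph{regular} if it is approximated by program vectors. Since programs can be concatenated, Lemma~\ref{lem:program} has three consequences.
\begin{itemize}[nosep]
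\item Inner products of regular vectors are convergent. Indeed, for each $\delta$ they are whp within $\delta$ of a constant.
\item Regular vectors are stable under (i)--(iv), also with convergent coefficients in (i).
\item A regular depth vector is approximated by its truncations at constant levels, by Wasserstein convergence.
\end{itemize}

A field is \emph{bounded} if $\max_\ell\|Z_\ell\|\le K$ whp for some constant $K$. A field with values in $\R$, $\R^n$ or $\R^{n\times n}$ is \emph{elementary} if it is a finite sum of terms
\[
u_\ell,\qquad u_\ell\,b,\qquad\text{or}\qquad u_\ell\,n^{-1}b\,b'^\top,
\]
respectively, where $u$ is a bounded regular depth vector and $b,b'$ are regular width vectors. For $q\in\{1,2\}$, a field is \emph{$q$-regular} if it is approximated in $L^q_t$ by elementary fields. We abbreviate $2$-regular to \emph{regular}. For scalar fields this agrees with the previous definition, by truncation. Indices of size $m$ are treated componentwise. A field approximated by $q$-regular fields is itself $q$-regular.

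A \emph{product} of two fields is one of the following pointwise operations: scalar multiplication, $\langle b,b'\rangle_n$, $n^{-1}bb'^\top$, multiplication of a vector by a matrix or its transpose, and the Frobenius inner product. The norm of each is at most the product of the norms. Define also
\[
\sigma_\epsilon(s):=\int_0^1D\sigma(t\epsilon s)\,s\dd t,\qquad\text{so that}\qquad
\sigma(\epsilon s)=P+\epsilon\sigma_\epsilon(s),\quad D\sigma_\epsilon(s)=D\sigma(\epsilon s).
\]

\begin{lemma}[Operations on regular fields]\label{lem:calculus}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item A product of two regular fields is $1$-regular. The depth average of a scalar $1$-regular field is convergent.
\item A product of a bounded regular field and a $q$-regular field is $q$-regular.
\item If $s$ is a regular field with values in a fixed Euclidean space and $\psi$ is Lipschitz, then $\psi(s)$ is regular. If $s$ has values in $\R^{m\times m}$, then $\sigma_\epsilon(s)$ is regular.
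\end{enumerate}
\end{lemma}

\begin{proof}
Products of elementary fields are elementary, because inner products of regular vectors are convergent and multiplication is Lipschitz on bounded sets. Part (a) follows from the Cauchy--Schwarz inequality and the fact that the constant depth vector is regular. For (b), use
\[
\|UZ-U'Z'\|_{L^q_t}\le\max_\ell\|U_\ell\|\,\|Z-Z'\|_{L^q_t}+\|U-U'\|\max_\ell\|Z'_\ell\|,
\]
choosing the elementary field $Z'$ before $U'$. The first claim of (c) is stability under (ii). For the second, the maps $\sigma_\epsilon$ are uniformly Lipschitz, so we may assume that $s$ is bounded. Then $|\sigma_\epsilon(s_\ell)-\sigma_{\sqrt\beta}(s_\ell)|\le C|\epsilon-\sqrt\beta|\,|s_\ell|^2$ reduces the claim to the first.
\end{proof}

\subsection{Forward and backward passes}

For a field $H$ with values in $\R^{n\times m}$ and for $\Xi\in\R^{n\times m}$, define
\[
\cG(z;H,\Xi):=\nabla_z\Bigl\{\frac1L\sum_{\ell=1}^L\langle H_\ell,Y_{\ell-1}(z)\rangle_n+\langle\Xi,Y_L(z)\rangle_n\Bigr\},
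\]
with $H$ and $\Xi$ held fixed. Its two components are denoted by $\cG_u$ and $\cG_v$.

\begin{lemma}\label{lem:oracle}
Let $z$ and $\Xi$ be regular, and let $H$ be $1$-regular. Then $(Y_{\ell-1}(z))_\ell$ is bounded and regular, and $Y_L(z)$ and $\cG(z;H,\Xi)$ are regular.
\end{lemma}

\begin{proof}
Whp, $\|z\|$ is at most a constant. By Corollary~\ref{cor:cauchy}(i), the states are bounded and Lipschitz in $z$ on balls. The same holds for $\cG$, with constant $C(\|H\|_{L^1_t}+\|\Xi\|_n)$. Since $\cG$ is linear in $(H,\Xi)$, we may assume that $z$ and $H$ are elementary. Then $u$ and $H$ are bounded. By Corollary~\ref{cor:cauchy}(ii), it suffices to prove the claims with $\mathbf Y^N$ in place of $\mathbf Y$, for each fixed power of two $N$.

Put $\bar Y_j:=Y^N_{\ell_j}$. Then $\bar Y_j=\bar Y_{j-1}+\mathcal K_j\bar Y_{j-1}$, where column $i$ of $\mathcal K_jZ$ is
\[
M_{I_j}(ZP)_i+\sum_{i'=1}^m\cT\bigl(u^{i'i}1_{I_j},\cdot,Z_{i'}\bigr)
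+\frac1L\sum_{\ell\in I_j}v_\ell\bigl(Z(P+\epsilon u_\ell)\bigr)_i .
\]
If $Z$ is regular, the last sum is a finite combination of regular vectors with convergent coefficients, because $v$ is elementary. So $\mathcal K_j$ preserves regularity, and for the same reason so does its adjoint. All $\bar Y_j$ are therefore regular, as are the backward states
\[
\bar B_N:=\Xi,\qquad \bar B_{j-1}:=\bar B_j+\mathcal K_j^*\bar B_j+\frac1L\sum_{\ell\in I_j}H_\ell .
\]
At a layer $\ell\in I_j$, the gradients with respect to $u$ and $v$ are
\begin{equation}\label{eq:grad}
\epsilon\bigl[(\sqrt L\,W_\ell+v_\ell)\bar Y_{j-1},\,\bar B_j\bigr]
\qquad\text{and}\qquad
n^{-1}\bar B_j(P+\epsilon u_\ell)^\top\bar Y_{j-1}^\top .
\end{equation}
The entries of the term containing $W_\ell$ are contractions $\cT(\cdot,b,b')$ of regular vectors. The other terms are elementary. Multiplying by $1_{I_j}$ and summing over $j$ finishes the proof.
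\end{proof}

\section{Convergence during Training}\label{app:training}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\theta=(a,v)$ be regular, so that $\|\theta\|\le K$ whp for some $K$. We show that the output is convergent and that $\nabla_\theta\cL$ is regular.

\paragraph{Forward pass.}
For a field $u$, set $\widehat X_\ell:=\nu(Y_{\ell-1}(u,v))$ and
\[
\cU(u)_\ell:=\sigma_\epsilon\bigl([\widehat X_\ell,a_\ell\widehat X_\ell]\bigr).
\]
Since $\cU(u)_\ell$ depends only on $u_1,\dots,u_{\ell-1}$, the map $\cU$ has a unique fixed point. At this fixed point, the network \eqref{eq:model} satisfies $\sigma(S_\ell)=P+\epsilon u_\ell$ and $X_\ell=Y_\ell(u,v)$. The normalization gives $\|\widehat X_\ell\|_n^2\le m$, so for every $u$,
\begin{equation}\label{eq:apriori}
|\cU(u)_\ell|\le C\|a_\ell\|_F .
\end{equation}
The fixed point and all iterates $\cU^i(0)$ therefore lie in a ball of radius $CK$.

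Let $u',u''$ be in that ball. Apply Corollary~\ref{cor:cauchy}(i) after setting their entries of index at least $\ell$ to zero. As $\nu$ is Lipschitz, this gives
\begin{equation}\label{eq:causal}
|\cU(u')_\ell-\cU(u'')_\ell|^2\le C_K\|a_\ell\|_F^2\,\frac1L\sum_{j<\ell}|u'_j-u''_j|^2 .
\end{equation}
Iterating \eqref{eq:causal}, the fixed point $u$ satisfies
\begin{equation}\label{eq:picard}
\|\cU^i(0)-u\|^2\le\|u\|^2\sum_{j_1<\dots<j_i}\ \prod_{s=1}^i\frac{C_K\|a_{j_s}\|_F^2}{L}
\le\|u\|^2\,\frac{(C_KK^2)^i}{i!}.
\end{equation}
By Lemmas~\ref{lem:calculus} and~\ref{lem:oracle}, $\cU$ maps regular fields to regular fields. So every iterate is regular, and by \eqref{eq:picard} so is $u$. It follows that $S$ and $X_L$ are regular, and that $(X_{\ell-1})_\ell$ and $\widehat X$ are bounded and regular. In particular,
\[
f_{n,L}=[X_L,\xi]\qquad\text{and}\qquad\Delta_{n,L}=\epsilon^2\|u\|^2
\]
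are convergent. The second limit is zero if $\beta=0$.

\paragraph{Backward pass.}
Let $z=(u,v)$ and $\Xi:=\xi\,\nabla\cL(f_{n,L})^\top$, which is regular. For a field $g$ of $m\times m$ matrices, put
\[
E_\ell(g):=D\sigma(S_\ell)^*g_\ell,\qquad
H_\ell(g):=D\nu(X_{\ell-1})^*\bigl(a_\ell\widehat X_\ell E_\ell(g)^\top+a_\ell^\top\widehat X_\ell E_\ell(g)\bigr).
\]
The chain rule gives $(D_z\cU)^*g=\cG(z;H(g),0)$. Differentiating the fixed-point equation then yields
\begin{equation}\label{eq:adjoint}
g=\cG_u(z;H(g),\Xi),\qquad
\nabla_v\cL=\cG_v(z;H(g),\Xi),\qquad
(\nabla_a\cL)_\ell=n^{-1}\widehat X_\ell E_\ell(g)\widehat X_\ell^\top,
\end{equation}
where the first equation has the unique solution
\begin{equation}\label{eq:neumann}
g=\sum_{i\ge0}\bigl((D_u\cU)^*\bigr)^i\,\cG_u(z;0,\Xi).
\end{equation}

If a field $g'$ is regular, then so is $E(g')$, because $D\sigma$ is bounded and Lipschitz. On a column $b$, the map $D\nu(b)^*$ sends $h$ to $ch-c^3\langle b,h\rangle_n\,b$, where $c=(\varsigma+\|b\|_n^2)^{-1/2}$. This involves only products with bounded regular fields, so $H(g')$ is $1$-regular. By Lemma~\ref{lem:oracle}, $(D_u\cU)^*$ preserves regularity, and every term of \eqref{eq:neumann} is regular.

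The linear map $D_u\cU$ also satisfies \eqref{eq:causal}. As in \eqref{eq:picard}, $\|(D_u\cU)^i\|^2\le(C_KK^2)^i/i!$. Hence $g$ is regular, and by \eqref{eq:adjoint} so is $\nabla_\theta\cL$.

\paragraph{Induction over steps.}
The scalar $\|\nabla_\theta\cL\|^2$ is convergent, and the clipping factor is a continuous function of it. Thus a step of \eqref{eq:gd2} preserves regularity. Since $\theta^{(0)}=0$, both $f^{(k)}_{n,L}$ and $\Delta^{(k)}_{n,L}$ are convergent for every $k$.

Interlacing two paths of the same type gives a path of that type. So the limits depend only on $(\beta,\lambda)$. Every type is attained: let $\kappa\to\infty$, and take $L=\lceil\kappa/\beta\rceil$ if $\beta>0$ and $L=\lceil\kappa^2\rceil$ otherwise, with $n$ chosen from $\lambda$ in the same way.

For continuity, let $(\beta_j,\lambda_j)\to(\beta,\lambda)$. Choose a triple with $\min\{n,L\}\ge j$ whose two ratios are within $1/j$ of $(\beta_j,\lambda_j)$, and for which $(f^{(k)}_{n,L},\Delta^{(k)}_{n,L})$ is within $1/j$ of its limit at $(\beta_j,\lambda_j)$ with probability at least $1/2$. These triples form a path of type $(\beta,\lambda)$, so the limits at $(\beta_j,\lambda_j)$ converge to those at $(\beta,\lambda)$.

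Finally, suppose $\tau<\infty$. Then $\|\theta^{(k)}\|\le k(1+\eta)\tau$ surely, and by \eqref{eq:apriori} the control $z$ lies in a fixed ball. So $\Delta^{(k)}_{n,L}$ is bounded, and Proposition~\ref{prop:depth} bounds every moment of $f^{(k)}_{n,L}$. Convergence in probability then implies convergence in every $\Lp_p$.
\end{proof}

\section{Separation of the Limits}\label{app:expansion}

We work under Assumption~\ref{ass}, on a fixed path of type $(\beta,\lambda)$. The softmax satisfies $D\sigma(0)s=\Pi s/m$. Let $\Psi(z):=\langle\xi,Y_L(z)e_m\rangle_n$. By Corollary~\ref{cor:cauchy}, its first three derivatives are bounded on balls whp. Define
\[
g_0:=\nabla_u\Psi(0),\qquad h_0:=\nabla_v\Psi(0),\qquad
g_1:=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\nabla_u\Psi(0,sh_0).
\]
These fields do not depend on $y$. The first two are regular by Lemma~\ref{lem:oracle}. The third is regular because its difference quotients are regular and approximate it within $C|s|$.

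With $\widehat X_\ell=\nu(Y_{\ell-1}(0,v))$, define a linear map between fields by
\[
(\Lambda_va)_\ell:=m^{-1}\Pi\,[\widehat X_\ell,a_\ell\widehat X_\ell],\qquad\text{so that}\qquad
(\Lambda_v^*g)_\ell=(mn)^{-1}\widehat X_\ell\Pi g_\ell\widehat X_\ell^\top .
\]
It is bounded, and whp it is Lipschitz in $v$ on balls. Write $\Lambda:=\Lambda_0$. With $\widehat Q_\ell:=[\widehat X_\ell,\widehat X_\ell]$ evaluated at $v=0$,
\begin{equation}\label{eq:Lnorm}
\|\Lambda^*g\|^2=\frac1{m^2L}\sum_{\ell=1}^L\tr\bigl(\widehat Q_\ell\,\Pi g_\ell\,\widehat Q_\ell\,g_\ell^\top\Pi\bigr).
\end{equation}

\subsection{Limits at initialization}

\begin{lemma}\label{lem:init}
We have $\Psi(0)=\oP$ and $\E\|g_0\|^2\le C\kappa/n$. In probability,
\[
\|h_0\|^2\to\Theta_W,\qquad\|\Lambda^*g_0\|^2\to\lambda\Theta_A,\qquad\|\Lambda^*g_1\|^2\to\Upsilon,
\]
where the constant $\Upsilon$ is positive if $\beta>0$.
\end{lemma}

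\begin{proof}
Since $\xi$ is independent of $Y_L(0)$, we have $\E\Psi(0)^2\le C/n$.

\emph{Covariances.}
Put $\mathbf q:=Q_0\one/m$, and let $\bar u:=\Pi\mathbf q\,\one^\top$, viewed as a constant field. It is nonzero by Assumption~\ref{ass}. Fix $s\in\R$ and let $\Gamma:=P+\epsilon s\bar u$. Write $Y^s_\ell:=Y_\ell(s\bar u,0)$, and define
\[
B^s_L:=\xi e_m^\top,\qquad B^s_{\ell-1}:=B^s_\ell+L^{-1/2}W_\ell^\top B^s_\ell\,\Gamma^\top .
\]
All moments of $\|Y^s_\ell\|_n$ and $\|B^s_\ell\|_n$ are bounded, by Lemma~\ref{lem:mart} and Gronwall's inequality. Let $Q^s_\ell:=[Y^s_\ell,Y^0_\ell]$ and $R^s_\ell:=[B^s_\ell,B^0_\ell]$.

Since $\E W_\ell^\top W_\ell=I$, the matrices $Q^s_\ell-Q^s_{\ell-1}-L^{-1}\Gamma^\top Q^s_{\ell-1}P$ are martingale differences. Their second moments are at most $C/(nL)$, because $\langle b,W_\ell b'\rangle_n$ and $\langle W_\ell b,W_\ell b'\rangle_n$ have variance at most $2/n$ for fixed unit vectors. The same reasoning applies to $R^s$ in reversed depth. By Doob's and Gronwall's inequalities, $Q^s_\ell-Q^s(\ell/L)$ and $R^s_\ell-R^s(\ell/L)$ are $\oP$ uniformly in $\ell$, where
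\[
\dot Q^s=\Gamma_\infty^\top Q^sP,\quad Q^s(0)=Q_0,\qquad
-\dot R^s=\Gamma_\infty R^sP,\quad R^s(1)=e_me_m^\top,
\]
and $\Gamma_\infty:=P+\sqrt\beta\,s\bar u$. For $s=0$ the solutions are the matrices $Q(t)$ and $R(t)$ of Section~\ref{sec:one}. In particular, $\widehat Q_\ell-\widehat Q(\ell/L)=\oP$ uniformly in $\ell$.

\emph{The field $g_0$.}
By \eqref{eq:grad} with $N=L$, $(g_0)_\ell=\sqrt\kappa\,[W_\ell Y^0_{\ell-1},B^0_\ell]$. The matrix $W_\ell$ is independent of $(Y^0_{\ell-1},B^0_\ell)$. Given this pair, $(g_0)_\ell$ is centered Gaussian, and the covariance of its entries $(i,j)$ and $(i',j')$ is $\frac\kappa n(Q^0_{\ell-1})_{ii'}(R^0_\ell)_{jj'}$. This bounds $\E\|g_0\|^2$ as claimed and shows that $\|g_0\|^2$ is bounded in $\Lp_2$. By \eqref{eq:Lnorm},
\[
\E\|\Lambda^*g_0\|^2=\frac\kappa n\cdot\frac1{m^2L}\sum_\ell
\E\bigl[\tr(\widehat Q_\ell\Pi Q^0_{\ell-1}\Pi)\tr(\widehat Q_\ell R^0_\ell)\bigr]\longrightarrow\lambda\Theta_A,
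\]
where we used $\Pi Q(t)\Pi=\Pi Q_0\Pi$. The scalar $\|\Lambda^*g_0\|^2$ is convergent by regularity, and it is uniformly integrable. Its limit is therefore $\lambda\Theta_A$.

\emph{The fields $h_0$ and $g_1$.}
Let $\varphi(s):=\langle\nabla_v\Psi(s\bar u,0),h_0\rangle$. Then $\varphi(0)=\|h_0\|^2$ and $\varphi'(0)=\langle g_1,\bar u\rangle$. By \eqref{eq:grad} and $P=\one\one^\top/m$,
\[
\varphi(s)=\frac1L\sum_\ell\bigl(Q^s_{\ell-1}\one/m\bigr)^\top\Gamma\,\bigl(R^s_\ell\one\bigr).
\]
The differential equations give $Q^s(t)\one/m=\ee^{t\Gamma_\infty^\top}\mathbf q$ and $R^s(t)\one=\ee^{(1-t)\Gamma_\infty}e_m$. The matrix $\Gamma_\infty=(\one/m+\sqrt\beta\,s\,\Pi\mathbf q)\one^\top$ is idempotent. Hence
\[
\varphi(s)\xrightarrow{\ \mathbb P\ }\mathbf q^\top\Gamma_\infty\ee^{\Gamma_\infty}e_m
=\ee\,\mathbf q^\top\Gamma_\infty e_m
=\ee\bar q+\ee\sqrt\beta\,s\,|\Pi\mathbf q|^2 .
\]
Taking $s=0$ gives the limit of $\|h_0\|^2$. Since $\varphi''$ is bounded on $[-1,1]$ whp, we also obtain $\langle g_1,\bar u\rangle\to\ee\sqrt\beta\,|\Pi\mathbf q|^2$ in probability.

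The matrices $\widehat Q_\ell$ are uniformly positive definite whp. By \eqref{eq:Lnorm} and $\Pi\bar u=\bar u$, there is $c>0$ such that whp
\[
\|\Lambda^*g_1\|\ge c\|\Pi g_1\|\ge c\,\langle g_1,\bar u\rangle/|\bar u| .
\]
The left side is convergent by regularity, so its limit is positive when $\beta>0$.
\end{proof}

\subsection{Expansions for small targets}

We write $\so(y^j)$ for an object with the following property: for every $\delta>0$ and every sufficiently small fixed $y\ne0$, its norm is at most $\delta|y|^j$ whp. An object that is $\oP$ for each $y$ is $\so(y^j)$ for all $j$.

\begin{lemma}\label{lem:taylor}
Let $\theta=(a,v)$ be regular, and let $u$ be the fixed point of $\cU$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\|v\|\le C|y|$ whp and $a=y^jh+\so(y^j)$, where $j\ge1$ and $h$ is regular and does not depend on $y$. Then $u=y^j\Lambda h+\so(y^j)$.
\item If $a=\oP$, then, up to errors $\oP$,
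\[
F_{n,L}=\Psi(0,v),\quad
\nabla_v\cL=(\Psi(0,v)-y)\nabla_v\Psi(0,v),\quad
\nabla_a\cL=(\Psi(0,v)-y)\Lambda_v^*\nabla_u\Psi(0,v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|\sigma_\epsilon(s)-\Pi s/m|\le C|s|\min\{1,|s|\}$. By \eqref{eq:apriori} and Corollary~\ref{cor:cauchy}(i), every $\widehat X_\ell$ is within $C\|\theta\|$ of its initial value. Hence
\[
\|u-\Lambda a\|\le C\|a\|\|\theta\|+C\varrho(a),\qquad
\varrho(a):=\bigl\|\bigl(\|a_\ell\|_F\min\{1,\|a_\ell\|_F\}\bigr)_\ell\bigr\| .
\]
The first term is $\so(y^j)$. For the second, choose an elementary field $h'$ within $\delta$ of $h$. Since $\varrho$ is $2$-Lipschitz,
\[
\varrho(a)\le y^{2j}\max_\ell\|h'_\ell\|_F^2+2\delta|y|^j+\so(y^j).
\]
As $\delta$ is arbitrary, $\varrho(a)=\so(y^j)$.

(b) Here $u$ and $S$ are $\oP$. In \eqref{eq:adjoint}, $\|H(g)\|_{L^1_t}\le C\|a\|\|g\|=\oP$. For every bounded field $g'$,
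\[
\|E(g)-\Pi g/m\|\le C\|g-g'\|+C\|S\|\max_\ell|g'_\ell| .
\]
Since $g$ is regular, $E(g)=\Pi g/m+\oP$. The formulas now follow from \eqref{eq:adjoint} and Corollary~\ref{cor:cauchy}(i).
\end{proof}

In each gradient step computed below, the gradient has norm at most $C|y|$ whp. Clipping is therefore inactive for small $y$.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Convergence is part of Theorem~\ref{thm:limit}. Lemma~\ref{lem:taylor}(b) at $\theta=0$ gives
\begin{equation}\label{eq:step1}
a^{(1)}=y\Lambda^*g_0+\oP,\qquad v^{(1)}=\eta yh_0+\oP .
\end{equation}
By Lemma~\ref{lem:taylor}(a), $u^{(1)}=y\Lambda\Lambda^*g_0+\so(y)$. Taylor's formula for $\Psi$ gives
\[
F^{(1)}_{n,L}=\Psi(0)+\langle g_0,u^{(1)}\rangle+\langle h_0,v^{(1)}\rangle+\so(y)
=y\bigl(\|\Lambda^*g_0\|^2+\eta\|h_0\|^2\bigr)+\so(y).
\]
Lemma~\ref{lem:init} identifies the limit of the coefficient.
\end{proof}

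\begin{proof}[Proof of Proposition~\ref{prop:two}]
First let $\lambda=0$, and put $\vartheta:=1-\eta\Theta_W$. Then $g_0=\oP$, so $a^{(1)}=\oP$ by \eqref{eq:step1}. Also,
\[
y-F^{(1)}_{n,L}=\vartheta y+\so(y),\qquad
\nabla_u\Psi(0,v^{(1)})=\eta y\,g_1+\so(y).
\]
Applying Lemma~\ref{lem:taylor}(b) at $\theta^{(1)}$, and then Lemma~\ref{lem:taylor}(a), we get
\begin{gather*}
v^{(2)}=\eta(1+\vartheta)y\,h_0+\so(y),\qquad
a^{(2)}=\eta\vartheta y^2\Lambda^*g_1+\so(y^2),\\
u^{(2)}=\eta\vartheta y^2\Lambda\Lambda^*g_1+\so(y^2).
\end{gather*}
In particular, $\nabla_u\Psi(0,v^{(2)})=\eta(1+\vartheta)y\,g_1+\so(y)$. Taylor's formula in $u$ has a remainder of at most $Cy^4$, so
\[
F^{(2)}_{n,L}-\Psi(0,v^{(2)})
=\bigl\langle\nabla_u\Psi(0,v^{(2)}),u^{(2)}\bigr\rangle+\so(y^3)
=\eta^2\vartheta(1+\vartheta)\|\Lambda^*g_1\|^2y^3+\so(y^3).
\]
The function $\Psi(0,\cdot)$ does not involve $\kappa$. By Lemma~\ref{lem:taylor}(b), $v^{(2)}$ is within $\oP$ of the second iterate obtained with $\kappa=0$. Hence $\Psi(0,v^{(2)})\to F^{(2)}_\infty(0,0)$ in probability. Lemma~\ref{lem:init} now gives the stated expansion with $\Upsilon>0$. Its left side depends on the path only through $\beta$, and so does $\Upsilon$.

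For the last claim, recall that $\Delta^{(k)}_\infty$ is $\beta$ times the limit of $\|u^{(k)}\|^2$. For any field $g$ we have $\|g\|\,\|\Lambda\Lambda^*g\|\ge\|\Lambda^*g\|^2$. If $\lambda>0$, the expansion of $u^{(1)}$ and Lemma~\ref{lem:init} give $\Delta^{(1)}_\infty\ge cy^2$ for some $c>0$ and all small $y$. If $\lambda=0$, the expansion of $u^{(2)}$ gives $\Delta^{(2)}_\infty\ge cy^4$ in the same way.
\end{proof}

\end{document}
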